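# An Inertial Parallel Viscosity-Type Algorithm with an Order-Optimal Number of Rounds for Large Finite Families of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kankam, Yambangwai and Cholamjiak proved strong convergence of an inertial parallel viscosity algorithm for $N$ nonexpansive mappings with a common fixed point in a real Hilbert space. We remove their Condition (A) and add a step that accelerates the algorithm. Suppose that each mapping has its own processor, which may evaluate it $K$ times per communication round. With suitable parameters, $R$ rounds produce a point at which all $N$ residuals are $O\big(D/R+D/(R^{1/2}K^{1/4})\big)$. Here $D$ is an explicit bound on the distance of the iterates to the solution, and the implied constant does not depend on $N$. Each added round uses one projection onto an intersection of $N$ half-spaces. We prove that no method, even a randomized one, has a better order when $N$ exceeds a constant multiple of $(RK)^5$ and the dimension is large. We also show that this lower bound fails for bounded $N$.

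**Keywords:** strong convergence; parallel algorithm; nonexpansive mappings; communication rounds; lower bound

**MSC:** 47H09; 47J26; 65Y20

## 1. Introduction

Let $H$ be a real Hilbert space, and write $F(T)$ for the fixed point set of $T:H\to H$. We call $T$:

(1) a *$\kappa$-contraction* if $0\le\kappa<1$ and $\|Tx-Ty\|\le\kappa\|x-y\|$ for all $x,y$;

(2) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$.

Throughout, $T_1,\dots,T_N:H\to H$ are nonexpansive and $F=\bigcap_iF(T_i)\ne\emptyset$. Self-mappings of a closed convex set $C$ are covered by passing to $T_iP_C$. We measure accuracy by the largest residual,
$$r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$

Halpern's iteration [1] and Moudafi's viscosity method [2] converge strongly to a distinguished fixed point. Parallel methods such as that of Anh and Hieu [3] compute one candidate for each mapping and keep the farthest one. In 2022, Suantai et al. [4] combined this rule with viscosity and inertia. Their theorem gives no rate and assumes a Condition (A). As used in their proof, this condition says that, for bounded $\{z_n\}$, $\|z_n-T_{i_n}z_n\|\to0$ implies $r(z_n)\to0$. Taking constant sequences shows that all the sets $F(T_i)$ must then coincide. In 2024, Aoyama and Iemoto [5] proved strong convergence of a non-inertial farthest-candidate Halpern method without such a condition, also without a rate.

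For one mapping, the optimal residual after $n$ evaluations has order $D/n$, where $D$ is the initial distance to a fixed point [6–8]. The local fixed point methods of [9] and the optimal finite-sum methods of [10] concern the average of the operators. A residual $\delta$ for the average of the $T_i$ gives only $r(x)^2\le2N\delta\operatorname{dist}(x,F)$.

For general nonexpansive mappings, the best published bound on $r$ known to us that is independent of $N$ is $O(D/\sqrt R)$ after $R$ rounds. It follows from the Fejér inequality for the farthest-candidate rule. If the $T_i$ are projections, Nesterov's minimax method [11, Section 2.3] gives $O(D/R)$. That method relies on convexity of the residuals, which fails in general. The exchange of communication for local work has been studied in convex minimization in [12,13].

The algorithm of [4] evaluates each mapping twice per round. We determine what $K$ evaluations per round can achieve, uniformly in $N$ and the dimension. The answer, up to absolute constants, is
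$$D\left(\frac1R+\frac1{R^{1/2}K^{1/4}}\right).$$
Theorem 1 proves strong convergence and contains the theorem of [4]. Theorem 2 attains the displayed rate. Theorem 3 gives the matching lower bound for large $N$ and large dimension. In particular, sufficient local work reduces the number of rounds needed for residual $\varepsilon$ from order $(D/\varepsilon)^2$ to order $D/\varepsilon$.

Several ingredients come from earlier work. The local weights are those of Sabach and Shtern [6], and the memory vectors play the role of the multipliers in Spingarn's method [14]. Projection onto separating half-spaces is standard in Fejér-monotone methods [15], and the averaging argument is in the spirit of Baillon [16]. The lower bound uses a chain shared by two processors, as in Arjevani and Shamir [17], and thresholded random coordinates, in the manner of Carmon et al. [18]. The exponent $1/4$ in that bound comes from the planar mapping of Lemma 6.

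## 2. Preliminaries

For a nonempty closed convex set $A$, the projection $P_A$ satisfies $\langle x-P_Ax,p-P_Ax\rangle\le0$ for $p\in A$. Hence
$$\|P_Ax-p\|^2\le\|x-p\|^2-\|x-P_Ax\|^2.\tag{1}$$
For a convex combination $\bar x=\sum_k\pi_kx_k$,
$$\sum_k\pi_k\|x_k-p\|^2-\|\bar x-p\|^2=\sum_k\pi_k\|x_k-\bar x\|^2=\sum_{k<l}\pi_k\pi_l\|x_k-x_l\|^2.\tag{2}$$

**Lemma 1** ([19])**.** *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2** ([20])**.** *Let $b_n,\eta_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $\rho_n\to0$. Suppose that*
$$b_{n+1}\le(1-t_n)b_n+t_n\zeta_n,\qquad b_{n+1}\le b_n-\eta_n+\rho_n,$$
*and that $\limsup\zeta_n\le0$ along every subsequence on which $\eta_n\to0$. Then $b_n\to0$.*

**Lemma 3** ([21])**.** *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Definition 1.** An *$(R,K)$-method* works in $R$ rounds. In each round, processor $i$ evaluates $T_i$ at no more than $K$ points. Each point is a measurable function of a shared random seed, all data from earlier rounds, and that processor's own earlier data in the current round. The output is a measurable function of the seed and all data. Other computations are not counted.

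## 3. Main Results

We first describe the work of one processor. For a mapping $T$, a point $a$ and an integer $K\ge1$, set
$$x_0=a,\qquad x_j=\frac{2a+jTx_{j-1}}{j+2}\quad(1\le j\le K),\qquad y=\sum_{j=1}^K\frac{2j}{K(K+1)}x_j,\tag{3}$$
and
$$Q=\{x\in H:\ \|x_K-x\|^2+\|a-y\|^2\le\|a-x\|^2\}.\tag{4}$$
The inequality defining $Q$ is affine in $x$.

**Algorithm 1.** Let $f:H\to H$ be a $\kappa$-contraction and $u_0,u_1\in H$. Choose $\alpha_n\in(0,1)$ and $\theta_n,\beta_n,\gamma_n\ge0$ with $\alpha_n+\beta_n+\gamma_n\le1$, and integers $m_n\ge0$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Put $v_n=u_n+\theta_n(u_n-u_{n-1})$.

**Step 2.** For each $i$, put
$$s_{n,i}=\alpha_nf(v_n)+\beta_nv_n+\gamma_nT_iv_n+(1-\alpha_n-\beta_n-\gamma_n)T_i(T_iv_n).$$

**Step 3.** Choose $i_n$ maximizing $\|s_{n,i}-v_n\|$, and put $w_n=s_{n,i_n}$.

**Step 4.** If $m_n=0$, put $u_{n+1}=w_n$ and $\Gamma_n=0$. Otherwise, write $m=m_n$, and set $z_0=w_n$ and $e_{0,i}=0$. For $k=1,\dots,m$:

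- processor $i$ computes $y_{k,i}$ and $Q_{k,i}$ from (3) and (4), with $T=T_i$, $K=m^2$ and $a=a_{k,i}:=z_{k-1}+e_{k-1,i}$;
- the results are combined by
$$z_k=P_{\bigcap_iQ_{k,i}}z_{k-1},\qquad e_{k,i}=e_{k-1,i}+\tfrac12(z_k-y_{k,i}).$$

With $\pi_k=(m+1-k)^2/\sum_{j=1}^mj^2$ and $E_k=\sum_{l=1}^k\|z_l-z_{l-1}\|^2$, put
$$u_{n+1}=\sum_{k=1}^m\pi_kz_k,\qquad \Gamma_n=\sum_{k=1}^m\pi_k\big(E_k+\|z_k-u_{n+1}\|^2\big).$$

Iteration $n$ takes $m_n+1$ rounds. The choice $m_n\equiv0$ gives the algorithm of [4]. The next lemma shows, in particular, that the projections in Step 4 exist.

**Lemma 4.** *Let $T$ be nonexpansive. In (3) and (4), we have $F(T)\subset Q$. Moreover, for every $u\in H$,*
$$\|Tu-u\|^2\le6\langle y-u,Tu-u\rangle+\frac{12}K\|a-u\|^2.\tag{5}$$

**Proof.** Let $p\in F(T)$. Since $a-x_j=\frac j{j+2}(a-Tx_{j-1})$, identity (2) gives
$$\|x_j-p\|^2+\frac2j\|a-x_j\|^2\le\frac2{j+2}\|a-p\|^2+\frac j{j+2}\|x_{j-1}-p\|^2.$$
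Multiply by $(j+1)(j+2)$, sum over $j$, and divide by $(K+1)(K+2)$. We obtain
$$\|x_K-p\|^2+\sum_{j=1}^K\frac{2(j+1)(j+2)}{j(K+1)(K+2)}\|a-x_j\|^2\le\|a-p\|^2.$$
As $(j+2)/j\ge(K+2)/K$, the $j$th coefficient is at least $2j/(K(K+1))$. By convexity, the sum is at least $\|a-y\|^2$. Thus $p\in Q$.

Now put $h=Tu-u$. Then
$$x_j-u-\frac j{j+2}h=\frac2{j+2}(a-u)+\frac j{j+2}(Tx_{j-1}-Tu).$$
Taking squared norms and using convexity and nonexpansiveness gives
$$(j+2)\|x_j-u\|^2+\frac{j^2}{j+2}\|h\|^2\le2j\langle x_j-u,h\rangle+2\|a-u\|^2+j\|x_{j-1}-u\|^2.$$
Sum over $j$. For $j\ge2$, the last term is absorbed by the first term of the preceding inequality. Since $j^2/(j+2)\ge j/3$,
$$\frac{K(K+1)}6\|h\|^2\le K(K+1)\langle y-u,h\rangle+(2K+1)\|a-u\|^2.$$
This implies (5). □

The acceleration comes from the following estimate. In $m$ rounds, the squared distance to every solution falls by at least a constant times $m^2r(u_{n+1})^2$.

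**Lemma 5.** *For all $p\in F$ and $n\ge1$,*
$$\|u_{n+1}-p\|^2+\Gamma_n\le\|w_n-p\|^2.\tag{6}$$
*If $m_n\ge1$, then*
$$r(u_{n+1})\le43\sqrt{\Gamma_n}/m_n.\tag{7}$$

**Proof.** We may assume $m=m_n\ge1$. Write $u=u_{n+1}$ and $\Gamma=\Gamma_n$. Lemma 4 and (1) give $\|z_k-p\|^2\le\|w_n-p\|^2-E_k$. Averaging with the weights $\pi_k$ and using (2) proves (6).

Fix $i$ and omit it from the notation. Put $b=z_k-y_k$ and $\Delta=z_k-z_{k-1}$. Since $z_k\in Q_k$, we have $\|a_k-y_k\|\le\|a_k-z_k\|$, that is,
$$\|e_{k-1}-\Delta+b\|\le\|e_{k-1}-\Delta\|.$$
Therefore $\langle e_{k-1},b\rangle\le\langle\Delta,b\rangle-\frac12\|b\|^2$, and
$$\|e_k\|^2\le\|e_{k-1}\|^2+\langle\Delta,b\rangle-\tfrac14\|b\|^2\le\|e_{k-1}\|^2+\|\Delta\|^2.$$
It follows that $\|e_k\|^2\le E_k$.

Let $\bar y=\sum_k\pi_ky_k$, $\pi_{m+1}=0$ and $Z=\sum_{j=1}^mj^2\ge m^3/3$. Summation by parts gives
$$u-\bar y=2\sum_{k=1}^m(\pi_k-\pi_{k+1})e_k.$$
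Since $(\pi_k-\pi_{k+1})^2/\pi_k\le4/Z$, the Cauchy–Schwarz inequality yields
$$\|u-\bar y\|^2\le\frac{16m}Z\sum_k\pi_kE_k\le\frac{48\Gamma}{m^2}.$$
Also,
$$\|a_k-u\|^2\le3\big(\|e_{k-1}\|^2+\|z_k-z_{k-1}\|^2+\|z_k-u\|^2\big)\le3\big(E_k+\|z_k-u\|^2\big).$$
Apply (5) in each round at this same point $u$, and average with the weights $\pi_k$. For $h=T_iu-u$, this gives
$$\|h\|^2\le42\|h\|\frac{\sqrt\Gamma}m+36\frac{\Gamma}{m^2}.$$
Hence $\|h\|\le43\sqrt\Gamma/m$. □

We use the following conditions.

C1. $\tau_n:=\theta_n\|u_n-u_{n-1}\|/\alpha_n\to0$.

C2. $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

C3. $\liminf_{n\to\infty}(\beta_n\gamma_n+m_{n-1})>0$.

The first two are those of [4], and the third is weaker than their C3. Let $\bar z$ be the unique fixed point of the contraction $P_F\circ f$, and put
$$D=\max\left\{\|u_1-\bar z\|,\ \frac{\|f(\bar z)-\bar z\|+\sup_n\tau_n}{1-\kappa}\right\}.$$

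**Theorem 1.** *Under C1–C3, the sequence $\{u_n\}$ of Algorithm 1 converges strongly to $\bar z=P_Ff(\bar z)$.*

**Proof.** Put $t_n=(1-\kappa)\alpha_n$. Since $\|v_n-u_n\|=\alpha_n\tau_n$,
$$\|s_{n,i}-\bar z\|\le(1-t_n)\|v_n-\bar z\|+\alpha_n\|f(\bar z)-\bar z\|\le(1-t_n)\|u_n-\bar z\|+t_nD.$$
By (6) and induction, $u_n$ and $s_{n,i}$ lie within distance $D$ of $\bar z$ for all $n\ge1$. By convexity of the square, we also get
$$\Gamma_n\le D^2,\qquad \Gamma_n\le\|u_n-\bar z\|^2-\|u_{n+1}-\bar z\|^2+\alpha_nD^2.\tag{8}$$
Boundedness, (2) and nonexpansiveness give, for every $i$,
$$\|s_{n,i}-\bar z\|^2\le\|u_n-\bar z\|^2-\beta_n\gamma_n\|v_n-T_iv_n\|^2+O(\alpha_n),\tag{9}$$
$$\|s_{n,i}-v_n\|\le2\|v_n-T_iv_n\|+O(\alpha_n).\tag{10}$$
Next, $\|w_n-\bar z-\alpha_n(f(\bar z)-\bar z)\|\le(1-t_n)\|v_n-\bar z\|$. Expanding the square shows that
$$\|w_n-\bar z\|^2\le(1-t_n)\|u_n-\bar z\|^2+t_n\zeta_n,\qquad \zeta_n=\frac{2\langle f(\bar z)-\bar z,w_n-\bar z\rangle}{1-\kappa}+O(\tau_n).\tag{11}$$

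For $n\ge2$, set
$$b_n=\|u_n-\bar z\|^2+\Gamma_{n-1},\qquad \eta_n=\Gamma_{n-1}+\beta_n\gamma_n\|v_n-T_{i_n}v_n\|^2.$$
By (6), $b_{n+1}\le\|w_n-\bar z\|^2$. Thus (11) and (9) give the two inequalities of Lemma 2, with $\rho_n=O(\alpha_n)$.

Consider a subsequence on which $\eta_n\to0$. We claim that $r(v_n)\to0$ along it. After splitting the subsequence, there are two cases.

**Case 1.** Suppose $m_{n-1}\ge1$. Then (7) gives $r(u_n)\to0$. Since $v_n-u_n\to0$, also $r(v_n)\to0$.

**Case 2.** Suppose $m_{n-1}=0$. By C3, $\beta_n\gamma_n$ is eventually bounded away from zero, so $v_n-T_{i_n}v_n\to0$. By (10) and the choice of $i_n$, we have $s_{n,i}-v_n\to0$ for every $i$. Hence $s_{n,i}-u_n\to0$, and (9) gives $r(v_n)\to0$.

The claim and (10) give $w_n-v_n\to0$ along the subsequence. By Lemma 1, every weak cluster point $p$ of $w_n$ along it belongs to $F$, and so satisfies $\langle f(\bar z)-\bar z,p-\bar z\rangle\le0$. Therefore $\limsup\zeta_n\le0$ along the subsequence. Lemma 2 gives $b_n\to0$. □

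**Theorem 2.** *Let $K\in\{1,2,\dots\}\cup\{\infty\}$. Assume C1, and take*
$$\alpha_n=\frac1{n+1},\qquad m_n=\min\{2^{n-1},\lfloor\sqrt K\rfloor\}.$$
*If $K=1$, take also $\alpha_n+\beta_n+\gamma_n=1$. Then each mapping is evaluated at most $K$ times per round, and $u_n\to\bar z$.*

*For $R\ge2$, let $\hat u_R=u_{l+1}$, where $l$ minimizes $\Gamma_l/m_l^2$ among the iterations completed within $R$ rounds. Then, for every $N$,*
$$r(\hat u_R)\le2064\,D\max\left\{\frac1R,\frac1{R^{1/2}K^{1/4}}\right\}.$$
*If $K=\infty$, the last completed iterate has residual at most $516D/R$.*

**Proof.** The evaluation count is immediate, and convergence follows from Theorem 1.

Let $n\ge1$ iterations be completed within $R$ rounds, and put $S=\sum_{l\le n}m_l$. Since $m_{n+1}\le2m_n$,
$$R<\sum_{l\le n+1}(m_l+1)\le6S.$$
If the terms equal to $\lfloor\sqrt K\rfloor$ contribute at least $S/2$ to $S$, then $\sum_{l\le n}m_l^2\ge S\sqrt K/4$. Otherwise the remaining terms, which are distinct powers of two, sum to more than $S/2$, and the largest exceeds $S/4$. In either case,
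$$\sum_{l\le n}m_l^2\ge\frac1{576}\min\{R^2,R\sqrt K\}.$$

Let $I=\{l:n/2<l\le n\}$. Since $m_l$ is nondecreasing, $I$ carries at least half of this sum. Also $\sum_{l\in I}\alpha_l\le1$, so (8) gives $\sum_{l\in I}\Gamma_l\le2D^2$. Consequently,
$$\min_{l\le n}\frac{\Gamma_l}{m_l^2}\le\frac{48^2D^2}{\min\{R^2,R\sqrt K\}}.$$
Now apply (7). If $K=\infty$, use (7) with $\Gamma_n\le D^2$ and $m_n>S/2>R/12$. □

The point $\hat u_R$ is selected without further evaluations and without knowledge of $D$. For $f\equiv0$, $u_0=u_1=0$ and $\theta_n=0$, we have $D=\operatorname{dist}(0,F)$.

## 4. Comparison with Other Algorithms

In this section, we compare Algorithm 1 with all $(R,K)$-methods.

### 4.1. Many Mappings

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $R,K\ge1$ be integers, $D>0$ and $N\ge C_0(RK)^5$. Let $d$ be sufficiently large in terms of $N,R,K$. For every $(R,K)$-method on $\mathbb R^d$, there are nonexpansive $T_1,\dots,T_N$ with $\operatorname{dist}(0,F)\le D$ such that, with probability at least $1/2$, its output satisfies*
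$$r(\hat u)\ge\frac D{1400}\max\left\{\frac1R,\frac1{R^{1/2}K^{1/4}}\right\}.$$

The proof uses a chain of constraints along which a method advances by one site per round. A point could nearly satisfy these constraints by decaying slowly to zero along the known sites. The following mapping, placed at every $m$th site, prevents that decay.

**Lemma 6.** *Let $m\ge1$ and $\varphi(t)=\frac1m(1-t/16)_+$ for $t\ge0$. There is a nonexpansive $G:\mathbb R^2\to\mathbb R^2$ such that:*

1. *$G(t,t)=(t+\varphi(t),t+\varphi(t))$ for $t\ge0$;*
2. *$G(y,v)=(y,v+2)$ for $y\ge64m$ and $v\le8$;*
3. *$G(256m,16)=(256m,16)$.*

**Proof.** The three sets are disjoint, and the prescribed mapping is nonexpansive on each. By Lemma 3, it suffices to compare points $x,x'$ from different sets. Put $\Psi=\|Gx-Gx'\|^2-\|x-x'\|^2$ and $\varphi=\varphi(t)$. Note that $0\le\varphi\le1$ and that $\varphi>0$ implies $t<16$.

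For the second and third sets, $\Psi=4(v-16)+4<0$. For the first and third,
$$\Psi=2\varphi(2t+\varphi-256m-16)\le0.$$
For the first and second,
$$\Psi\le2\varphi(t-y)+2(2-\varphi)(8-t)+4.$$
The first term is nonpositive. If $t\ge10$, the second is at most $-4$. If $t<10$, the second is at most $32$, while $\varphi\ge3/(8m)$ and $y-t\ge48m$ make the first at most $-36$. Thus $\Psi\le0$ in all cases. □

**Proof of Theorem 3.** We construct a random family at a convenient scale and rescale at the end.

**Step 1: coordinates.** If $K\le R^2$, put $m=\lceil\sqrt K\rceil$ and $\sigma^2=36/m$. Otherwise, put $m=R+2$ and $\sigma^2=1/K$. In both cases, $m\le3\min\{R,\sqrt K\}$ and $\sigma^2\ge1/K$.

Consider *sites* $t=0,\dots,R+1$. A site is *double* if $1\le t\le R$ and $m$ divides $t$, and *single* otherwise. Double sites occur only when $K\le R^2$. At most $m$ consecutive sites are single.

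Let $J=RK+1$. Choose distinct *hidden* indices $j_0,\dots,j_{R+1},c_1,\dots,c_J$ uniformly from $\{N+1,\dots,d\}$. Independently, choose distinct *public* indices $i_t$, one for each double site, uniformly from $\{4,\dots,N\}$. Site $t$ consists of the coordinate $j_t$ and, if it is double, also $i_t$.

Define the entry and exit *levels* of $x\in\mathbb R^d$ as follows. At a single site, put $\ell_t^-=\ell_t^+=x_{j_t}/(16\sqrt m)$. At a double site, put
$$y_t=\frac{x_{i_t}+x_{j_t}}{\sqrt2},\qquad v_t=\frac{x_{i_t}-x_{j_t}}{\sqrt2},\qquad \ell_t^-=\frac{y_t}{256m},\qquad \ell_t^+=\frac{v_t}{16}.$$
Set $\ell_{-1}^+=1$. For $0\le t\le R+1$, *link $t$* is the hyperplane $\{\ell_t^-=\ell_{t-1}^+\}$.

Let $x^*$ have all levels equal to $1$, all coordinates $c_l$ equal to $\sigma$, and all remaining coordinates zero. Then $x^*\ge0$ and
$$\|x^*\|^2\le256m(R+2)+\lfloor R/m\rfloor(256^2m^2+256)+J\sigma^2\le D_0^2,$$
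where $D_0=400\sqrt{Rm}$.

**Step 2: mappings.** We first define $S_i$ on $\mathbb R^d_+$. Every $S_i$ performs the shift
$$(x_{c_1},\dots,x_{c_J})\mapsto(\sigma,x_{c_1},\dots,x_{c_{J-1}}).$$
Its action on the other coordinates is as follows, and coordinates not mentioned are unchanged.

- $S_1$ projects onto the intersection of the odd links, and $S_2$ onto that of the even links. Links of equal parity involve disjoint sites.
- $S_3$ makes no further change. If $K>R^2$, the same holds for every $i\ge4$.
- If $t$ is double, $S_{i_t}$ applies $G$ to $(y_t,v_t)$.
- If $K\le R^2$ and $i\ge4$ is none of the $i_t$, then $S_i$ replaces $x_i$ by $g(x_i)$, where $g(s)=s+\sqrt2\varphi(s/\sqrt2)$.

By Lemma 6(1), the third rule agrees with the formula of the fourth whenever $x_{j_t}=0$.

Each $S_i$ is nonexpansive. The projections and $G$ fix the corresponding parts of $x^*$. Since $t\varphi(t)\le4/m$, the fourth rule satisfies $g(s)^2\le s^2+18/m=s^2+\sigma^2/2$. If $x_{c_J}=0$, the shift reduces the squared distance to $x^*$ by exactly $\sigma^2$. Hence
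$$\|S_ix-x^*\|^2\le\|x-x^*\|^2-\sigma^2/2\qquad(x\ge0,\ x_{c_J}=0).\tag{12}$$

Put $\xi=\sigma^2/(4\|x^*\|_1)<\sigma$, and let $(\Theta x)_j=(x_j-\xi)_+$. For $b\ge0$ and real $s$, we have $((s-\xi)_+-b)^2\le(s-b)^2+2\xi b$. Therefore
$$\|\Theta x-x^*\|^2\le\|x-x^*\|^2+\sigma^2/2.\tag{13}$$
By (12) and (13), the mapping that equals $S_i\Theta$ on $\{x:x_{c_J}\le\xi\}$ and fixes $x^*$ is nonexpansive. Extend it to $\widetilde T_i$ by Lemma 3, and set $T_i=\widetilde T_iP_B$, where $B=\{x:\|x\|\le D_0\}$. Then $x^*\in F$.

Write $x^\circ=\Theta P_Bx$. If $x^\circ_{c_J}=0$, then $T_ix=S_ix^\circ$. The vector $x^\circ$ has at most $A=D_0^2/\xi^2$ nonzero coordinates. Since $x^*$ has at most $6RK$ nonzero coordinates,
$$A\le96RK\,D_0^4/\sigma^4=O(R^3K^4).$$
This bound does not depend on $N$ or $d$.

**Step 3: if $u^\circ$ vanishes at $c_J$ and $j_{R+1}$, then $r(u)>1/2$.** Suppose instead that $r(u)\le1/2$, and put $x=u^\circ$. Then $\|S_ix-S_3x\|\le1$ for every $i$. Taking $i=1,2$ shows that the distances $d_t$ from $x$ to the links satisfy $\sum_td_t^2\le2$. We have $|\ell_t^--\ell_{t-1}^+|=\nu_td_t$, where $\nu_t$ is the norm of the gradient of $\ell_t^--\ell_{t-1}^+$.

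The double sites divide the links into consecutive stretches. On each stretch,
$$\sum\nu_t^2\le\frac1{16^2}+\frac{2m}{256m}+\frac1{(256m)^2}\le\frac1{64}.$$
By Cauchy–Schwarz, the level changes by at most $\sqrt2/8<1/4$ along a stretch. A stretch starting above level $1/2$ therefore ends above level $1/4$.

If it ends at a double site $t$, then $y_t>64m$. The inequality $v_t\le8$ would give $\|S_{i_t}x-S_3x\|=2$ by Lemma 6(2). Thus $\ell_t^+>1/2$, and the next stretch also starts above $1/2$. The first stretch starts at level $1$, so induction gives $\ell_{R+1}^->1/4$. This contradicts $x_{j_{R+1}}=0$.

**Step 4: information available to the method.** Put $h(i,k)=k$ if processor $i$ holds link $k$, and $h(i,k)=k-1$ otherwise. Consider an auxiliary run of the method. In round $k$, answer the $q$th query $x$ of processor $i$ by applying $S_i$ to $x^\circ$, with three changes:

- omit the links with index greater than $h(i,k)$;
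- use the fourth rule in place of the third if $i=i_t$ with $t>h(i,k)$;
- perform the shift only on $c_1,\dots,c_L$, where $L=(k-1)K+q$.

By induction, this query depends only on the seed, the indices of the sites $t\le h(i,k)$, and $c_1,\dots,c_{L-1}$. Its answer depends only on these and $c_L$. The output depends only on the seed, the indices of the sites $t\le R$, and $c_1,\dots,c_{RK}$.

Call the query *good* if $x^\circ$ vanishes at $c_l$ for $l\ge L$ and at $j_t$ for $t>h(i,k)$, and, when $i\in\{1,2\}$, also at $i_t$ for double sites $t>h(i,k)$. Call the output good if it satisfies the hypothesis of Step 3.

A good query receives the true answer $T_ix$. Indeed, an omitted link of processor $1$ or $2$ has index at least $h(i,k)+2$, so it involves only coordinates at which $x^\circ$ vanishes. The second change has no effect because $x^\circ_{j_t}=0$. The third has none because $x^\circ_{c_l}=0$ for $l\ge L$.

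Condition on the variables on which a given query, or the output, depends. Each remaining hidden index is uniform on at least $d-N-M$ values, where $M=R+2+J$. Each remaining public index is uniform on at least $N-3-R$ values. The probability that some query or the output is not good is therefore at most
$$\frac{2RK\cdot RA}{N-3-R}+\frac{(NRK+1)MA}{d-N-M}.$$
The first term is at most $1/4$ if $C_0$ is large enough. The second is at most $1/4$ for large $d$.

Thus, with probability at least $1/2$, the true and auxiliary runs coincide and $r(\hat u)>1/2$. By averaging, some fixed choice of indices has this property with probability at least $1/2$ over the seed. Rescaling by $D/D_0$ gives the residual bound $D/(800\sqrt{Rm})$. The theorem follows from $m\le3\min\{R,\sqrt K\}$. □

### 4.2. Few Mappings

The next result shows that Theorem 3 cannot hold for a fixed $N$ and all $R,K$, as one sees by letting $K=R\to\infty$. Its proof uses an inexact form of Spingarn's method [14].

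**Proposition 1.** *For all integers $N,R,K\ge1$, there is a deterministic $(R,K)$-method whose output satisfies*
$$r(u)\le20\sqrt N\,D\left(\frac1R+\frac1{\sqrt{RK}}\right),\qquad D=\operatorname{dist}(0,F).$$

**Proof.** Work in $H^N$ with $\|x\|^2=\frac1N\sum_i\|x^{(i)}\|^2$. Identify $H$ with the diagonal, and let $P$ be the projection onto it. Let $U$ act as $(I+T_i)/2$ on the $i$th component. Start from $x_0=s_1=0$. In round $k$, compute
$$x_j=\frac{s_k+KUx_{j-1}}{K+1}\qquad((k-1)K<j\le kK).$$
Let $y_k$ be the mean of these points, and put $s_{k+1}=Py_k+(I-P)(s_k-y_k)$. The output is $u=P\bar y$, where $\bar y=\frac1R\sum_ky_k$.

For $v\in H$,
$$\|x_j-v\|^2-\|Ux_{j-1}-v\|^2\le\tfrac2K\langle s_k-x_j,x_j-v\rangle.$$
By concavity and the definition of $s_{k+1}$, the sum of the right sides over round $k$ is at most
$$2\langle s_k-y_k,y_k-v\rangle\le\|s_k-v\|^2-\|s_{k+1}-v\|^2.$$
With $\Phi_j(v)=\|x_{j-1}-v\|^2-\|Ux_{j-1}-v\|^2$, it follows that
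$$\sum_{j\le kK}\Phi_j(v)+\|s_{k+1}-v\|^2\le2\|v\|^2.\tag{14}$$

Put $d_j=Ux_{j-1}-x_{j-1}$ and $h=Uv-v$. Nonexpansiveness of $2U-I$ gives $\|d_j-h\|^2\le-\langle d_j-h,x_{j-1}-v\rangle$. Hence
$$\Phi_j(v)\ge2\|d_j-h\|^2-\|d_j\|^2-2\langle h,x_{j-1}-v\rangle.\tag{15}$$

First take $v=p=P_F0$. Then $\sum_j\|d_j\|^2\le2D^2$ and $\|s_k-p\|\le\sqrt2D$. By induction, $\|x_j-p\|\le\sqrt2D$, so $\|x_j\|\le3D$ and $\|u\|\le3D$. Since $(I-P)y_k=(I-P)(s_k-s_{k+1})$, we have $\|\bar y-u\|\le\sqrt2D/R$. The mean of $x_0,\dots,x_{RK-1}$ is therefore within $5D/R$ of $u$.

Now take $v=u$ in (14) and (15), and use $2\|d_j-h\|^2\ge\|h\|^2-2\|d_j\|^2$. This gives
$$\|h\|^2\le\frac{10D}R\|h\|+\frac{24D^2}{RK}.$$
The result follows because $r(u)\le2\sqrt N\|h\|$. □

## 5. Conclusions

The inertial parallel viscosity algorithm of [4] converges strongly without Condition (A). With the added step and the parameters of Theorem 2, it has the same limit and reaches residual $\varepsilon\le D$ in
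$$O\left(\frac D\varepsilon+\frac{D^2}{\varepsilon^2\sqrt K}\right)$$
rounds, for any number of mappings. This order is optimal for sufficiently large families in sufficiently high dimension.

The saving in rounds is paid for by more local evaluations and by a projection onto $N$ half-spaces in each added round. The rates concern residuals rather than the distance to the limit, and the constants have not been optimized. We have not determined the optimal dependence on $N$ between the regimes of Proposition 1 and Theorem 3.

## References

1. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
2. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
3. Anh, P.K.; Van Hieu, D. Parallel and sequential hybrid methods for a finite family of asymptotically quasi ϕ-nonexpansive mappings. *J. Appl. Math. Comput.* **2015**, *48*, 241–263.
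4. Suantai, S.; Kankam, K.; Yambangwai, D.; Cholamjiak, W. A modified inertial parallel viscosity-type algorithm for a finite family of nonexpansive mappings and its applications. *Mathematics* **2022**, *10*, 4422.
5. Aoyama, K.; Iemoto, S. Parallel methods for quasinonexpansive mappings in a Hilbert space. *arXiv* **2024**, arXiv:2409.03242.
6. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
7. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
8. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In Proceedings of ICML, 2022.
9. Malinovsky, G.; Kovalev, D.; Gasanov, E.; Condat, L.; Richtárik, P. From local SGD to local fixed-point methods for federated learning. In Proceedings of ICML, 2020.
10. Zhou, Q. Optimal oracle complexity for finite-sum monotone inclusions. *arXiv* **2026**, arXiv:2610.05038.
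11. Nesterov, Y. *Lectures on Convex Optimization*, 2nd ed.; Springer, 2018.
12. Lan, G.; Lee, S.; Zhou, Y. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* **2020**, *180*, 237–284.
13. Woodworth, B.; Bullins, B.; Shamir, O.; Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In Proceedings of COLT, 2021.
14. Spingarn, J.E. Partial inverse of a monotone operator. *Appl. Math. Optim.* **1983**, *10*, 247–265.
15. Bauschke, H.H.; Combettes, P.L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **2001**, *26*, 248–264.
16. Baillon, J.-B. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A* **1975**, *280*, 1511–1514.
17. Arjevani, Y.; Shamir, O. Communication complexity of distributed convex learning and optimization. In Proceedings of NIPS, 2015.
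18. Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *arXiv* **2021**, arXiv:2105.01778.
19. Goebel, K.; Kirk, W.A. *Topics in Metric Fixed Point Theory*; Cambridge University Press, 1990.
20. He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, *2013*, 942315.
21. Kirszbraun, M.D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **1934**, *22*, 77–108.
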